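# Sediment replenishment based on random observations: an elementary proof of the verification theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A river reach below a dam loses sediment that can be replaced only at a cost. Yoshioka (2020a) formulated this as a non-smooth impulse control problem with Poisson observation times. The main theorem of that paper concerns one flow regime and a positive discount rate. It states that a closed-form function is the value function and that a threshold policy is optimal, provided a smooth-pasting system has an interior solution. We give a short proof without stochastic calculus, based on two integrating factors. The same argument proves the verification theorem for finitely many regimes, under its original assumption of a smooth solution with a threshold-type minimizer. For one regime, we also determine exactly when the pasting system has an interior solution, and verify the Ergodic threshold policy when the replenishment costs are below an explicit bound.

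## 1. Introduction

### 1.1 Problem background

A dam cuts off the sediment on which the downstream ecosystem depends. A manager can bring in sediment from outside, but visits the site only occasionally and pays for every delivery. In the model of Yoshioka (2020a), the visits form a Poisson process, and at each visit the storage is either filled or left alone. Time spent with an empty storage is penalized. The question is whether it is optimal to fill the storage exactly when it is found at or below a threshold.

### 1.2 Mathematical background

Proposition 2 of Yoshioka (2020a), which we call the main theorem, answers this question for a single flow regime under a smooth-pasting assumption. Its proof follows Wang (2001). It expands the candidate value function by Itô's formula, isolates a stochastic integral against the compensated Poisson process, and removes that integral by the martingale property. The check that the candidate solves the nonlinear optimality equation is left to the reader. The regime-switching counterpart (Proposition 4 there) needs a second Itô formula and is only sketched. The Ergodic verification (Proposition 3 there) is omitted.

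Verification arguments were later given for a model with execution delay (Yoshioka and Yaegashi, 2020) and for a jump-driven model (Yoshioka et al., 2020). Both papers obtain a threshold for sufficiently small parameters. Yoshioka (2020b) quotes the main theorem and takes up the question of viscosity solutions. We know of no other proof of the main theorem itself.

Examining a piecewise deterministic process only at its jump times is a classical device (Davis, 1993; Bäuerle and Rieder, 2010). It is also established for control and stopping at Poisson times (Dupuis and Wang, 2002; Menaldi and Robin, 2017; Lange et al., 2020). The closest recent work is Lange and Ralph (2026), who treat Poisson stopping through a resolvent equation analogous to (9) below. Threshold policies at Poisson opportunities are known in maintenance theory as well (Dekker and Dijkstra, 1992). We take the jump-time viewpoint from this literature, but use none of its theorems.

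### 1.3 Our contribution

We prove the main theorem under its original assumptions in two steps.

1. An integrating factor in time turns the optimality equation into an average over one exponential waiting time. Induction over the waiting times then verifies any solution, for any finite number of regimes (**Proposition 1**).
2. An integrating factor in the storage variable shows that the closed-form candidate is a solution (**Proposition 2**).

The first step replaces both Itô formulae and the compensated Poisson integral. Since it starts from the candidate, it also avoids the dynamic programming principle, fixed-point theorems, and measurable selections used in the general jump-time theory. The second step supplies the check that the original proof leaves out.

The remaining results are consequences and are not used in this proof. **Propositions 2–4** are numbered to match their counterparts in Yoshioka (2020a), and **Propositions 5–6** examine their existence assumptions.

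### 1.4 Organization of this paper

Section 2 sets up the model and carries out the first step. Section 3.1.1 completes the proof of the main theorem. The rest of Section 3 gives the consequences, and Section 4 concludes.

## 2. Mathematical model

### 2.1 Un-controlled dynamics

The flow regime $\alpha$ is a right-continuous Markov chain on $M=\{1,\dots,I\}$ with switching rates $\nu_{i,j}\ge0$ for $i\ne j$. Regime $i$ has the transport rate $S_i\ge0$. The storage $Y$ takes values in $D=[0,1]$ and follows

$$\mathrm dY_t=-S_{\alpha_t}\chi_{\{Y_t>0\}}\,\mathrm dt, \tag{1}$$

where $\chi$ denotes an indicator. In regime $i$, the storage falls at speed $S_i$ until it is empty and then stays empty. Its path from the level $y$ is therefore

$$y_t=\max\{y-S_it,0\}. \tag{2}$$

### 2.2 Controlled dynamics

Let $N$ be a Poisson process of intensity $\lambda>0$, independent of $\alpha$. Its jump times $\tau_1<\tau_2<\cdots$ are the observation times. The storage follows (1) between observations, and

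$$Y_{\tau_k+}=Y_{\tau_k}+\eta_k,\qquad \eta_k\in\{0,\,1-Y_{\tau_k}\}. \tag{3}$$

We set $\tau_0=0$ and $\eta_0=0$. A control $\bar\eta=(\eta_k)$ is admissible if each $\eta_k$ is a measurable function of $(\tau_j,\alpha_{\tau_j},Y_{\tau_j})_{0\le j\le k}$.

### 2.3 Performance index and value function

Fix a discount rate $\delta>0$, a proportional cost $c>0$, and a fixed cost $d>0$. The cost paid up to time $t$ is

$$J_t=\int_0^te^{-\delta s}\chi_{\{Y_s=0\}}\,\mathrm ds+\sum_{k\ge1,\ \tau_k\le t}e^{-\delta\tau_k}\big(c\eta_k+d\chi_{\{\eta_k>0\}}\big). \tag{4}$$

The performance index and the value function on $\Omega=M\times D$ are

$$\phi(i,y,\bar\eta)=\mathbb E^{i,y}[J_\infty],\qquad \Phi(i,y)=\inf_{\bar\eta\ \text{admissible}}\phi(i,y,\bar\eta). \tag{5}$$

### 2.4 Optimality equation

For $\Psi:\Omega\to\mathbb R$, write $\Psi_i=\Psi(i,\cdot)$ and $\ell_i(y)=\Psi_i(1)+c(1-y)+d$. Then

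$$\min_{\eta\in\{0,1-y\}}\big\{\Psi_i(y+\eta)+c\eta+d\chi_{\{\eta>0\}}\big\}=\min\{\Psi_i(y),\ell_i(y)\}. \tag{6}$$

We call an admissible control *greedy* for $\Psi$ if it attains this minimum at every observation. If $\Psi$ is Borel, one such control is to replenish exactly when $\Psi_i(y)\ge\ell_i(y)$. Set

$$\Lambda_i=\lambda+\sum_{j\ne i}\nu_{i,j},\qquad H_i(y)=\chi_{\{y=0\}}+\lambda\min\{\Psi_i(y),\ell_i(y)\}+\sum_{j\ne i}\nu_{i,j}\Psi_j(y). \tag{7}$$

The optimality equation, which is (16) of Yoshioka (2020a) with its terms rearranged, is

$$(\delta+\Lambda_i)\Psi_i(y)+S_i\chi_{\{y>0\}}\Psi_i'(y)=H_i(y),\qquad (i,y)\in\Omega. \tag{8}$$

By a *solution* we mean a bounded Borel function satisfying (8) at every point, with $\Psi_i\in C^1(D)$ whenever $S_i>0$. When $S_i=0$, the derivative term is absent and no smoothness is required.

***Proposition 1***

*Let $\delta>0$ and let $\Psi$ be a solution of (8). Then $\Psi=\Phi$, and every greedy control is optimal.*

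**(Proof of Proposition 1)**

Along the path (2), the function $t\mapsto e^{-(\delta+\Lambda_i)t}\Psi_i(y_t)$ is continuous and tends to $0$. By (8), its derivative is $-e^{-(\delta+\Lambda_i)t}H_i(y_t)$, except possibly at the single instant of depletion. Hence

$$\Psi_i(y)=\int_0^\infty e^{-(\delta+\Lambda_i)t}H_i(y_t)\,\mathrm dt. \tag{9}$$

Fix an initial state and an admissible control. Let $T_1<T_2<\cdots$ list the observation and switching times together, and set $T_0=0$. Let $\mathcal G_n$ be the history of $(\alpha,N)$ up to $T_n$. Define the bounded, $\mathcal G_n$-measurable variable

$$Z_n=J_{T_n}+e^{-\delta T_n}\Psi(\alpha_{T_n},Y_{T_n+}).$$

Condition on $\mathcal G_n$, and write $(i,y)=(\alpha_{T_n},Y_{T_n+})$. The waiting time $T_{n+1}-T_n$ is exponential with rate $\Lambda_i$, and the storage follows (2) meanwhile. At the elapsed time $t$, there are three possible contributions to $Z_{n+1}-J_{T_n}$, each discounted by $e^{-\delta(T_n+t)}$.

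- With probability $e^{-\Lambda_it}$, the wait is not over, and the penalty accrues at rate $\chi_{\{y_t=0\}}$.
- With density $\lambda e^{-\Lambda_it}$, the wait ends in an observation. By (6), this contributes at least $\min\{\Psi_i(y_t),\ell_i(y_t)\}$, with equality for a greedy control.
- With density $\nu_{i,j}e^{-\Lambda_it}$, the wait ends in a switch to $j$. This contributes $\Psi_j(y_t)$.

These are the three terms of $H_i$, so (9) gives

$$\mathbb E[Z_{n+1}\mid\mathcal G_n]\ \ge\ J_{T_n}+e^{-\delta T_n}\int_0^\infty e^{-(\delta+\Lambda_i)t}H_i(y_t)\,\mathrm dt\ =\ Z_n. \tag{10}$$

By induction, $\mathbb E[Z_n]\ge Z_0=\Psi(\alpha_0,Y_0)$, with equality for a greedy control. The rates are bounded, so $T_n\to\infty$ almost surely. Thus $\mathbb E[J_{T_n}]\to\phi$ by monotone convergence, and the mean of the other term of $Z_n$ tends to $0$ by bounded convergence. Therefore $\phi\ge\Psi$ for every admissible control, with equality for a greedy one. ∎

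## 3. Mathematical analysis

### 3.1 An exactly-solvable case

In this sub-section $I=1$, the transport rate is $S>0$, and the regime index is dropped. With $h=\Psi-\ell$, equation (8) reads

$$\delta\Psi+S\chi_{\{y>0\}}\Psi'+\lambda\max\{h,0\}=\chi_{\{y=0\}}. \tag{11}$$

The threshold policy with level $\bar y$ is

$$\eta_k^*=(1-Y_{\tau_k})\,\chi_{\{Y_{\tau_k}\le\bar y\}},\qquad k\ge1. \tag{12}$$

#### 3.1.1 Discounted case

The candidate of Yoshioka (2020a) contains two unknowns, $\bar y$ and $K=\Psi(1)$:

$$\Psi(y)=\begin{cases}\Psi_-(y)=fe^{-(\delta+\lambda)y/S}+ay+b & (0\le y\le\bar y),\\[2pt] \Psi_+(y)=Ke^{\delta(1-y)/S} & (\bar y<y\le1),\end{cases} \tag{13}$$

where

$$a=-\frac{\lambda c}{\delta+\lambda},\qquad b=\frac{\lambda(K+c+d)-aS}{\delta+\lambda},\qquad f=\frac{1+aS}{\delta+\lambda}.$$

Differentiating the two branches gives

$$(\delta+\lambda)\Psi_-+S\Psi_-'=\lambda\ell,\qquad S\Psi_-'(0)=-1,\qquad \delta\Psi_++S\Psi_+'=0. \tag{14}$$

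The unknowns are to satisfy the smooth-pasting system, (28) of Yoshioka (2020a):

$$\Psi_-(\bar y)=\Psi_+(\bar y),\qquad \Psi_-'(\bar y)=\Psi_+'(\bar y). \tag{15}$$

***Proposition 2 (main theorem)***

*Let $I=1$ and $S,\delta>0$, and suppose that $(K,\bar y)\in\mathbb R\times(0,1)$ solves (15). Then (13) is the value function, and the policy (12) is optimal among all admissible controls.*

**(Proof of Proposition 2)**

By (15), $\Psi\in C^1(D)$. By (14),

$$\delta\Psi+S\chi_{\{y>0\}}\Psi'+\lambda\chi_{\{y\le\bar y\}}h=\chi_{\{y=0\}}\quad\text{on } D. \tag{16}$$

Comparing the one-sided limits of (16) at $\bar y$ gives $h(\bar y)=0$. By definition, $h(1)=-d<0$.

Set $w(y)=\exp\big((\delta y+\lambda\min\{y,\bar y\})/S\big)$. Substituting $\Psi=h+\ell$ into (16) yields

$$S\,(wh)'=w\,(cS-\delta\ell),\qquad y\ne0,\bar y.$$

The factor $cS-\delta\ell$ is strictly increasing. Hence, for some $m\in D$, the continuous function $wh$ decreases strictly on $[0,m]$ and increases on $[m,1]$. On $[m,1]$ it is at most $w(1)h(1)<0$. Its zero $\bar y$ therefore lies in the decreasing part, so

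$$h>0\ \text{ on }[0,\bar y),\qquad h<0\ \text{ on }(\bar y,1]. \tag{17}$$

Thus (16) coincides with (11), and the policy (12) is greedy. **Proposition 1** applies. ∎

This completes the proof of the main theorem.

#### 3.1.2 Ergodic case

Assume $(c+d)S<1$, and define $\bar y_e\in D$ and $u$ by

$$(1-\bar y_e)\,e^{-\lambda\bar y_e/S}=\frac{dS}{1-cS},\qquad u=cS+\frac{dS}{1-\bar y_e}. \tag{18}$$

These are (49) and (51) of Yoshioka (2020a). The function $(1-y)e^{-\lambda y/S}$ decreases strictly from $1$ to $0$ on $D$, so $\bar y_e$ exists, is unique, and lies in $(0,1)$. Let $J^0_T$ denote the cost (4) with $\delta=0$.

***Proposition 3***

*Let $I=1$, $S>0$, and $(c+d)S<1$. There is a constant $A$, depending only on $c,d,S,\lambda$, such that for all $y\in D$ and $T\ge0$:*

- *$\mathbb E^y[J_T^0]\ge uT-A$ for every admissible control;*
- *$\mathbb E^y[J_T^0]\le uT+A$ for the policy (12) with level $\bar y_e$.*

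*In particular, this policy attains the minimal long-run average cost $u$. Moreover, $|\delta\Phi-u|\le A\delta$ on $D$ for every $\delta>0$.*

**(Proof of Proposition 3)**

Set $\kappa=u-cS=(1-cS)e^{-\lambda\bar y_e/S}>0$, and define $h\in C^1(D)$ by

$$h(y)=\frac{\kappa}{\lambda}\big(e^{\lambda(\bar y_e-y)/S}-1\big)\quad(y\le\bar y_e),\qquad h(y)=\frac{\kappa}{S}(\bar y_e-y)\quad(y>\bar y_e).$$

Then $h$ has the sign of $\bar y_e-y$, and

$$Sh'+\lambda\max\{h,0\}=-\kappa,\qquad \lambda h(0)=1-u,\qquad h(1)=-d.$$

The function $\Psi=h+c(1-y)+d$ has $\Psi(1)=0$, so $h=\Psi-\ell$. It solves (11) with $\delta=0$ and with the penalty rate $\chi_{\{y=0\}}-u$. The threshold policy is greedy for it.

Since $\lambda>0$, the computations (9) and (10) remain valid without discounting. They show that $Z_n=J^0_{\tau_n}-u\tau_n+\Psi(Y_{\tau_n+})$ satisfies

$$\mathbb E[Z_{n+1}-Z_n\mid\mathcal G_n]\ge0, \tag{19}$$

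with equality for the threshold policy.

Set $A=(1+u)/\lambda+c+d+2\max_D|\Psi|$. Multiply (19) by $\chi_{\{\tau_n\le T\}}$, take expectations, and sum over $n\ge0$. Fubini's theorem applies because $\mathbb E[\,|Z_{n+1}-Z_n|\mid\mathcal G_n]\le A$ and $\sum_n\mathbb P(\tau_n\le T)=1+\lambda T$. We obtain $\mathbb E[Z_{N_T+1}-Z_0]\ge0$, again with equality for the threshold policy.

The variable $Z_{N_T+1}-Z_0$ differs from $J_T^0-uT$ by at most

$$(1+u)(\tau_{N_T+1}-T)+c+d+2\max_D|\Psi|,$$

whose mean is $A$. This proves both bounds. Finally, Tonelli's theorem gives $\phi=\delta\int_0^\infty e^{-\delta T}\,\mathbb E^y[J_T^0]\,\mathrm dT$, and hence $|\Phi-u/\delta|\le A$. ∎

#### 3.1.3 Complete information case

Still assuming $(c+d)S<1$, equation (18) gives

$$0<\bar y_e\le\frac S\lambda\log\frac{1-cS}{dS}.$$

Hence $\bar y_e\to0$ and $u\to(c+d)S$ as $\lambda\to\infty$. A manager who observes very often can wait until the storage is almost empty.

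*Remark 1*

Equation (57) of Yoshioka (2020a) gives $(1-(c+d)S)/(1-cS)$ as the limiting threshold. By (18), that value is the limit as $\lambda\to0$, not as $\lambda\to\infty$. The discrepancy does not affect the main theorem.

### 3.2 Full problem

We return to an arbitrary finite number of regimes. The regime-switching theorem of Yoshioka (2020a) needs no further argument.

***Proposition 4***

*Let $\delta>0$, and let $\Psi_i\in C^1(D)$, $i\in M$, satisfy (8) pointwise. Suppose there are levels $\bar y_i\in(0,1)$ such that $\eta=(1-y)\chi_{\{y\le\bar y_i\}}$ attains the minimum (6) at every $(i,y)\in\Omega$. Then $\Psi=\Phi$, and the threshold policy with these regime-dependent levels is optimal.*

**(Proof of Proposition 4)**

The function $\Psi$ is bounded because $\Omega$ is compact, and the policy is greedy. This is a special case of **Proposition 1**. ∎

### 3.3 Related issues

#### 3.3.1 Existence of the threshold

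Remark 3 of Yoshioka (2020a) suggests that (15) is solvable when $c$, $d$, and $\delta$ are small. The exact condition is as follows, and it does not involve $\lambda$.

***Proposition 5***

*Let $I=1$ and $S,\delta>0$. The system (15) has a solution in $\mathbb R\times(0,1)$ if and only if*

$$c+d<\frac{1-e^{-\delta/S}}{\delta}, \tag{20}$$

*and this solution is unique. If (20) fails, never replenishing is optimal. If $(c+d)S<1$, then (20) holds for all small $\delta$, and $\bar y\to\bar y_e$ as $\delta\to+0$.*

**(Proof of Proposition 5)**

By (14),

$$(\delta+\lambda)(\Psi_--\Psi_+)+S(\Psi_-'-\Psi_+')=\lambda(\ell-\Psi_+).$$

So (15) is equivalent to the two conditions $\Psi_+(\bar y)=\ell(\bar y)$ and $\Psi_-'(\bar y)=\Psi_+'(\bar y)$. The first says that $K=(c(1-\bar y)+d)/(e^{\delta(1-\bar y)/S}-1)$. The second then becomes $F(\bar y)=0$, where

$$F(y)=\Big((1+aS)e^{-(\delta+\lambda)y/S}-aS\Big)\frac{1-e^{-\delta(1-y)/S}}{\delta}-c(1-y)-d.$$

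We have $F(1)=-d$, and (20) says that $F(0)>0$. Thus (20) yields a root in $(0,1)$. By **Proposition 2** and (17), any solution has $K=\Phi(1)$, and its threshold is the only zero of $\Phi(y)-\Phi(1)-c(1-y)-d$. This proves uniqueness.

Suppose (20) fails, and set $V(y)=e^{-\delta y/S}/\delta$. The inequality $V(y)\le V(1)+c(1-y)+d$ holds at $y=0$ and $y=1$, and hence on $D$ by convexity. So $V$ solves (11), and never replenishing is greedy. By **Proposition 1**, this policy is optimal and $\Phi=V$. In particular, $\Phi(0)\le\Phi(1)+c+d$. By **Proposition 2** and (17), the system (15) then has no solution in $\mathbb R\times(0,1)$.

Finally, assume $(c+d)S<1$ and let $\delta\to+0$. The right-hand side of (20) tends to $1/S$, so (20) eventually holds. The function $F$ converges uniformly on $D$ to $S^{-1}(1-cS)(1-y)e^{-\lambda y/S}-d$, whose only zero is $\bar y_e$. Compactness of $D$ gives $\bar y\to\bar y_e$. ∎

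#### 3.3.2 Existence of a solution to the full problem

The standard contraction argument, applied to (9), shows that the solution required in **Proposition 1** always exists.

***Proposition 6***

*For $\delta>0$ and any finite number of regimes, $\Phi$ is the unique solution of (8) in the sense of Section 2.4. All its components belong to $C^1(D)$ if and only if $S_i>0$ for every $i\in M$.*

**(Proof of Proposition 6)**

Let $B$ be the Banach space of bounded functions on $\Omega$ whose components are uniformly continuous on $(0,1]$, with the supremum norm. If $\Psi\in B$, then $H\in B$. Let $U$ be the right-hand side of (9), and set $r_i=\delta+\Lambda_i$. If $S_i=0$, then $U_i=H_i/r_i$. If $S_i>0$, then

$$U_i(y)=e^{-r_iy/S_i}\left(\frac{H_i(0)}{r_i}+\frac1{S_i}\int_0^ye^{r_iz/S_i}H_i(z)\,\mathrm dz\right),$$

which belongs to $C^1(D)$. In both cases $r_iU_i+S_i\chi_{\{y>0\}}U_i'=H_i$.

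The map $\Psi\mapsto U$ sends $B$ into itself, with Lipschitz constant at most $\max_i\Lambda_i/r_i<1$. Its fixed point solves (8), and every solution equals $\Phi$ by **Proposition 1**.

If every $S_i$ is positive, all components are therefore in $C^1(D)$. If some $S_i=0$ and all components were continuous, the $i$th equation of (8) would make $\chi_{\{y=0\}}$ continuous, which is impossible. ∎

*Remark 2*

The river application in Section 4.3 of Yoshioka (2020a) has two regimes with $S_i=0$. The smoothness assumption of **Proposition 4** therefore fails there, while **Propositions 1** and **6** still apply.

## 4. Conclusions

The main theorem of Yoshioka (2020a) follows from the integral identity (9), an induction over exponential waiting times, and the sign property (17). The non-smooth dynamics cause only one exceptional point in an ordinary integral, and regime switching adds only one term to that integral. For a single regime, the theorem's assumption is equivalent to the explicit inequality (20).

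For several regimes, we identified the value function and an optimal policy, but did not show that this policy always has threshold form. That property remains an assumption in **Proposition 4**, as it is in the original statement.
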